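\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mc}{\mathcal{M}}

\title{When Does One Path of Total Consumption Identify\\ the Sharing Rule of a Household?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the division of consumption inside a household can be recovered from a single continuous path of its total. Each member satisfies the Euler equation for one observed risky asset with a known, nonzero premium. Markets may be incomplete, and discount rates and Pareto weights may be random and unobserved. For real-analytic Inada utilities and sufficiently variable Pareto weights we obtain an exact criterion. Individual utilities and consumption levels are identified on every time window, among analytic households of no larger size, if and only if, for every $k$, the dilates of the inverse marginal utilities of any $k$ members span a space of dimension greater than $k$. For a couple, any movement of the relative weight is enough. Identification then fails only when one member has power utility, or when both inverse marginal utilities are mixtures of the same two powers. We also give a version for smooth utilities, and an application with a mean-reverting price of risk.
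\end{abstract}

\section{Introduction}

Consumption is recorded for households, while welfare belongs to their members. The collective model of Chiappori \cite{C88,C92} links the two through a sharing rule, and a central question of that literature is whether the rule can be recovered from household data.

The known answers rely on several goods, and typically give the rule only up to an additive constant \cite{C92,BBC,CE}. Its level has been obtained by comparing couples with singles \cite{BCL}, or from assignable goods together with restrictions on preferences \cite{DLP}. Revealed preference methods give bounds \cite{CDLV}, and have been extended to heterogeneous discounting \cite{ACDV}. Tests of commitment use observed variables that shift bargaining power \cite{M07,CTVGM}. With one good and fixed Pareto weights nothing can be learned: Hara \cite{Hara} shows that any increasing risk-sharing rule is compatible with any representative utility.

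Mbodji, Nguyen-Huu and Pirvu \cite{MNP} place the household in a complete financial market. With $n$ members, it maximizes
\begin{equation}\label{problem}
\E\Big[\sum_{i=1}^n\int_0^T e^{-\int_0^t\beta^i(s)ds}\,U_i(c^i_t)\,dt+e^{-\int_0^T\beta^{0}(s)ds}\,U_{0}(X_T)\Big],
\end{equation}
where $X$ is the common wealth and the discount rates $\beta^i$ are bounded adapted processes. They compute the optimal division of the initial wealth. They also show that, within the class of power (CRRA) utilities, a couple need not be observationally equivalent to a single agent. We take up the general question behind this observation: which households have the same total consumption?

Our main result, Theorem \ref{main}, answers it for households of equal size with real-analytic Inada utilities, when the Pareto weights are \emph{rich}. For a couple this means only that the relative weight is not constant, as happens in \eqref{problem} when the discount rates differ. Write $I_i=(U_i')^{-1}$. Suppose that for every nonempty set $A$ of members, the functions $y\mapsto I_i(\kappa y)$, with $i\in A$ and $\kappa>0$, span a space of dimension greater than $|A|$. Then no smaller analytic household produces the observed path of total consumption, and any of the same size has the same utilities. For a couple, or if the weights are rich on every subinterval, it also has the same individual consumption at every date. The condition on the $I_i$ is necessary as well. No assignable good, distribution factor or data on singles is used. Nor do we assume complete markets or commitment, the two restrictions which \cite{MNP} leave for future research. All we need is an Euler equation for each member.

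Why should one path be enough? Breeden \cite{Breeden} and Grossman and Shiller \cite{GS} showed that the covariation of total consumption with a return is the risk premium times aggregate risk tolerance. Aggregate risk tolerance is again a sum over members, so the operation can be repeated. This reveals, at each date, the whole response of total consumption to a common change in marginal utility. As the weights move, the members' contributions slide against each other, and the problem is to separate them. Recovery from a single realization goes back to Dybvig and Rogers \cite{DR}, for one investor. The effect of unequal discount rates on aggregate preferences is studied in \cite{GZ}.

The separation problem is geometric. Two competing households give two descriptions of one manifold as a sum of curves. In the critical dimension this is the situation studied by Lie and Wirtinger, and the converse of Abel's theorem makes the curves algebraic \cite[Chapter 4]{PP}. We take from web geometry the method of bounding the number of abelian relations \cite[Chapter 2]{PP}, and the idea of letting a symmetry act on them \cite{MPP}. The curves that appear are of the quasi-homogeneous kind studied in \cite{CY}. The decisive new step is that none of them is compatible with positive consumption.

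These are uniqueness results for exact, continuous observations of privately consumed expenditure. We make no claim about estimation from noisy data.

The article is organized as follows. Section \ref{market} describes the market and the Euler equation. Section \ref{household} defines households and the conditions on their preferences and weights. Section \ref{solution} proves the main theorem, settles the comparison of a couple with a single agent, and treats smooth utilities. Section \ref{application} returns to the specification with power utilities of \cite{MNP}.

\section{The financial market and Euler paths}\label{market}

\subsection{One observed asset}

The market contains a bank account $S^0$ and a risky asset $S$, with
\[
dS^0_t=r_tS^0_t\,dt,\qquad dS_t=S_t\big((r_t+p_t)\,dt+\sigma_t\cdot dW_t\big).
\]
There may be other assets, and risks that are not traded. We work along one path, in the manner of F\"ollmer \cite{F}. Fix a sequence of partitions of $[0,T]$ with mesh tending to zero. For continuous paths $f,g$, let $[f,g]^\nu_t$ be the sum of the products of their increments over the intervals of the $\nu$th partition contained in $[0,t]$.

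We assume throughout that $\sup_\nu[\log S,\log S]^\nu_T<\infty$, and that the premium $p$ is integrable and nonzero almost everywhere. All time intervals have positive length, and the definitions below apply equally to subintervals of $[0,T]$.

\begin{definition}
A continuous path $u$ is an \emph{Euler path} if $\sup_\nu[u,u]^\nu_T<\infty$ and
\begin{equation}\label{euler}
\lim_{\nu\to\infty}[u,\log S]^\nu_t=\int_0^tp_s\,ds,\qquad 0\le t\le T.
\end{equation}
\end{definition}

This is the usual Euler equation for the excess return. Indeed, suppose that the first-order condition of member $i$ reads
\begin{equation}\label{foc}
K^i_t\,U_i'(c^i_t)=Y^i_t .
\end{equation}
Here $K^i$ and $Y^i$ are positive, continuous and adapted, $K^i$ has finite variation, and $Y^iS^0$ and $Y^iS$ are local martingales. It\^o's formula gives $d\langle\log Y^i,\log S\rangle=-p\,dt$. Hence, after passing to a subsequence of the partitions, $-\log U_i'(c^i)$ is almost surely an Euler path.

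The factor $K^i$ may contain a random discount factor, and a Pareto weight that is revised continuously under limited commitment. The deflator $Y^i$ need not be observed, and may differ between members. In the complete market of \eqref{problem}, with state price density $\zeta$, the solution found in \cite{MNP} is
\begin{equation}\label{complete}
c^i_t=I_i\big(y\,\zeta_t\,e^{\int_0^t\beta^i(s)ds}\big),\qquad x_i=\E\int_0^T\zeta_tc^i_t\,dt,
\end{equation}
where $y$ is a Lagrange multiplier and $x_i$ is the part of the initial wealth assigned to member $i$. Adding a continuous path of finite variation to an Euler path gives an Euler path. So in that model one null set serves for all households, and we discard it.

\subsection{Differentiating along a path}

On $\R^N$ we write $\one=(1,\dots,1)$ and $\partial=\partial_1+\dots+\partial_N$. The next lemma is a pathwise form of the uniqueness of the It\^o decomposition; compare \cite{FS}.

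\begin{lemma}\label{chain}
Let $w=(w_1,\dots,w_N)$ be Euler paths on a compact interval $J$, and let $G$ be smooth near $w(J)$.
\begin{enumerate}
\item[(a)] If $\partial G=1$, then $G(w)$ is an Euler path.
\item[(b)] If $G(w)=0$ on $J$, then $\partial^qG(w)=0$ on $J$ for all $q$. If in addition $G$ is analytic on $\R^N$, then $G(w(t)+s\one)=0$ for all $t\in J$ and $s\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quadratic sums of $G(w)$ are bounded, because $G$ is locally Lipschitz. Cut a subinterval of $J$ into finitely many pieces, on each of which $\nabla G(w)$ stays within $\varepsilon$ of its initial value. For fine partitions, an increment of $G(w)$ inside a piece equals that initial gradient times the increment $\Delta w$, up to $2\varepsilon|\Delta w|$. By the Cauchy--Schwarz inequality these errors contribute $O(\varepsilon)$ to $[G(w),\log S]^\nu$, uniformly in $\nu$. Increments straddling two pieces contribute $o(1)$.

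Letting $\nu\to\infty$ and then $\varepsilon\to0$, we find that the covariation of $G(w)$ with $\log S$ is $\int\partial G(w)\,p\,dt$. This proves (a). If $G(w)=0$, it gives $\partial G(w)=0$ almost everywhere, hence everywhere. Iterating proves (b).
\end{proof}

\section{The household problem}\label{household}

\subsection{Preferences and observational equivalence}

\begin{assumption}\label{inada}
Every utility function $U$ is $C^\infty$ on $(0,\infty)$, with $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$.
\end{assumption}

\begin{definition}
A \emph{household} with $n$ members consists of utilities $U_1,\dots,U_n$ and positive paths $c^1,\dots,c^n$ such that each $u_i:=-\log U_i'(c^i)$ is an Euler path. It is \emph{analytic} if the $U_i$ are real-analytic. Two households are \emph{equivalent} if they have the same total consumption at every date.
\end{definition}

Put $\varphi_i(w)=I_i(e^{-w})$, so that $c^i=\varphi_i(u_i)$. Assumption \ref{inada} says that $\varphi_i$ is an increasing diffeomorphism of $\R$ onto $(0,\infty)$. Member $i$ has CRRA utility exactly when $\varphi_i$ is a multiple of an exponential. Define the function-valued curve
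\[
\Gamma_i(w)=\varphi_i(\,\cdot+w),\qquad w\in\R .
\]
Knowing the function $\Gamma_i(u_i(t))$ is the same as knowing $c^i_t$, which is its value at zero, together with $U_i$ up to a positive affine transformation.

For a second household, with $m$ members, we write $\tilde c^j,v_j,\psi_j,\Delta_j$ in place of $c^i,u_i,\varphi_i,\Gamma_i$. The two households \emph{coincide at date $t$} if the lists $(\Gamma_i(u_i(t)))_i$ and $(\Delta_j(v_j(t)))_j$ agree up to order. The set of such dates is closed. By Lemma \ref{chain}(b), equivalent analytic households satisfy
\begin{equation}\label{pathidentity}
\sum_{i=1}^n\Gamma_i(u_i(t))=\sum_{j=1}^m\Delta_j(v_j(t)),\qquad 0\le t\le T .
\end{equation}
A member can always be split into two, each consuming half as much. The comparison is therefore with households having $m\le n$.

\subsection{Pareto weights}

The allocation at date $t$ maximizes $\sum_ie^{u_i(t)}U_i(c^i)$ given its total. Thus the numbers $e^{u_i-u_l}$ are the current relative Pareto weights.

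\begin{definition}
The weights are \emph{rich} on an interval $J$ if the set $\{u(t)+s\one:t\in J,\ s\in\R\}$ is not covered by countably many real-analytic submanifolds of codimension one in $\R^n$.
\end{definition}

For $n=2$ this set is a line or a strip. So the weights of a couple are rich on $J$ if and only if $u_1-u_2$ is not constant on $J$.

For any $n\ge2$, put $\delta=(u_i-u_n)_{i<n}$. The weights are almost surely rich on every interval if $\delta$ is an It\^o process with positive definite instantaneous covariance, or the time integral of such a process. The second case covers \eqref{problem} with nondegenerate diffusive differences of discount rates. To see this, note that if richness fails, Baire's theorem gives a relation $g(\delta)=0$ on a subinterval, with $g$ smooth and $\nabla g\neq0$. The pathwise quadratic variation of $\delta$, respectively of $\delta'$, then vanishes in the direction $\nabla g(\delta)$, which is impossible.

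For $n\ge3$, constant discount rates do not give rich weights. That case is treated in Theorem \ref{smooth} and Proposition \ref{constant}.

\subsection{The surplus condition}

For a set $A$ of members, let $V_A$ be the linear span of the functions $\Gamma_i(w)$, $i\in A$, $w\in\R$. The \emph{surplus condition} is
\begin{equation}\label{surplus}
\dim V_A>|A|\qquad\text{for every nonempty }A\subset\{1,\dots,n\}.
\end{equation}
All elements of $V_A$ tend to zero at $-\infty$. Hence differentiation, which we denote by $D$, is injective on $V_A$. If $V_A$ is finite-dimensional, then, being invariant under translations, it is the solution space of a linear differential equation with constant coefficients. Its exponents then have positive real parts. In particular, \eqref{surplus} holds whenever no $\varphi_i$ is an exponential polynomial.

\begin{lemma}\label{couplecondition}
For a couple, \eqref{surplus} fails if and only if one member has CRRA utility, or
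\begin{equation}\label{twopowers}
I_i(y)=\alpha_iy^{-\lambda}+\alpha_i'y^{-\mu},\qquad i=1,2,
\end{equation}
with positive coefficients and distinct positive exponents $\lambda,\mu$.
\end{lemma}

\begin{proof}
We have $\dim V_{\{i\}}=1$ exactly in the CRRA case. Suppose neither member is CRRA and $\dim V_{\{1,2\}}=2$. With a double exponent or with nonreal exponents, this space would contain no positive function other than a multiple of an exponential. So its exponents are real and distinct. Both occur in each $\varphi_i$, with positive coefficients since $\varphi_i>0$. The converse is clear.
\end{proof}

\section{Solution to the problem}\label{solution}

We first study \eqref{pathidentity} when $u$ ranges over an open set. In Subsections \ref{blocks} and \ref{exclusion}, all utilities are analytic, \eqref{surplus} holds, $m\le n$, and
\begin{equation}\label{openidentity}
\sum_{i=1}^n\Gamma_i(u_i)=\sum_{j=1}^m\Delta_j(v_j(u)),\qquad u\in O,
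\end{equation}
where $O\subset\R^n$ is open and connected and $v$ is analytic. We return to paths in Subsection \ref{rule}.

\subsection{Separating the household into blocks}\label{blocks}

We use Rado's theorem \cite{Rado}: finitely many subsets of a vector space have linearly independent representatives if and only if any $k$ of them span a space of dimension at least $k$, for every $k$. By a \emph{functional} we mean a finite linear combination of point evaluations.

\begin{lemma}\label{independent}
For $u$ in a dense open subset of $\R^n$, and for every $i$, the $n+1$ functions $\Gamma_1'(u_1),\dots,\Gamma_n'(u_n),\Gamma_i''(u_i)$ are linearly independent.
\end{lemma}

\begin{proof}
Apply Rado's theorem to the ranges of the curves $\Gamma_l'=D\Gamma_l$, listing the $i$th twice. Its hypothesis follows from \eqref{surplus}. We obtain independent vectors $\Gamma_l'(u_l)$, $l\ne i$, modulo which the curve $\Gamma_i'$ spans at least two dimensions. Choose two functionals that annihilate these vectors and are independent along the curve. They turn $\Gamma_i'$ into two independent analytic functions, whose Wronskian is nonzero at some $u_i$. This proves independence at one point $u$. It is witnessed by a determinant of point values which is analytic in $u$, so it holds on a dense open set.
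\end{proof}

Let $P_{ji}=\partial v_j/\partial u_i$. Differentiating \eqref{openidentity} gives
\begin{equation}\label{first}
\Gamma_i'=\sum_jP_{ji}\Delta_j' .
\end{equation}
On the set given by Lemma \ref{independent}, this forces $m=n$ and makes $P$ invertible. Moreover, the $\Gamma_i'$ and the $\Delta_j'$ are two bases of one space $\Tc(u)$. Put $Q=P^{-1}$. Shrink $O$ to a box within that set, on which $v$ is a diffeomorphism and each entry of $P$ and $Q$ is either identically zero or nowhere zero.

An \emph{abelian relation} is a family of real-analytic functions of one variable satisfying $\sum_ih_i(u_i)=\sum_j\tilde h_j(v_j(u))$ on $O$. Take the Hessian of this identity and multiply it on the right by $Q$. Since the $\tilde h_j'$ are linear in the $h_l'$, we get
\begin{equation}\label{second}
Q_{ij}\,h_i''=P_{ji}\,\tilde h_j''+\sum_l\chi_{ijl}(u)\,h_l',
\end{equation}
with analytic coefficients $\chi_{ijl}$ that do not depend on the relation.

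Applied to the point values of \eqref{openidentity}, this gives $Q_{ij}\Gamma_i''\equiv P_{ji}\Delta_j''$ modulo $\Tc$. Now $\Gamma_i''\notin\Tc$, and every column of $Q$ has a nonzero entry. It follows that
\begin{equation}\label{support}
\Delta_j''\notin\Tc\ \text{ for all }j,\qquad\text{and}\qquad Q_{ij}\ne0\iff P_{ji}\ne0 .
\end{equation}

Join $i$ to $j$ when $P_{ji}\ne0$, and call a connected component $(A,B)$ of this bipartite graph a \emph{block}. Since $P$ is invertible, $|A|=|B|$. We call this number the size of the block. The $v_j$ with $j\in B$ depend only on the $u_i$ with $i\in A$.

Applying $D$ to \eqref{openidentity} and comparing with \eqref{first} shows that $\sum_iP_{ji}=1$. Summing \eqref{first} over $A$ then gives $\sum_A\Gamma_i'=\sum_B\Delta_j'$. As all the $\Gamma_i$ and $\Delta_j$ vanish at $-\infty$,
\begin{equation}\label{blockidentity}
\sum_{i\in A}\Gamma_i(u_i)=\sum_{j\in B}\Delta_j(v_j).
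\end{equation}
Everything above therefore holds within each block.

\begin{lemma}\label{rank}
Let $(A,B)$ be a block of size $k\ge2$. Then $V_A$ has dimension $k+1$ and contains the curves $\Delta_j$, $j\in B$. Up to additive constants, every abelian relation of the block has the form $h_i=\ell(\Gamma_i)$, $\tilde h_j=\ell(\Delta_j)$ with $\ell\in V_A^*$.
\end{lemma}

\begin{proof}
By \eqref{second}, \eqref{support} and connectedness, for any $i,i'\in A$ the quantity $h_i''$ is a linear combination of $h_{i'}''$ and the $h_l'$, $l\in A$, with analytic coefficients. Suppose that at a point $u^0$ all the $h_l'$ and one of the $h_l''$ vanish. Then all the $h_l''$ vanish there. Now vary $u_i$ alone and take $i'\ne i$. The combination reduces to $h_i''=\chi(u_i)h_i'$ for an analytic $\chi$, so $h_i'\equiv0$. Hence all terms of the relation are constant. Modulo constants, the abelian relations thus form a space of dimension at most $k+1$.

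Each functional $\ell$ applied to \eqref{blockidentity} gives an abelian relation. If its terms are constant, then $\ell(\Gamma_i(w))$ is constant on $\R$ by analyticity, and is zero by its limit at $-\infty$. So $\ell$ vanishes on $V_A$. Functionals separate the points of $V_A$, hence $\dim V_A\le k+1$. By \eqref{surplus} equality holds, and the functionals produce all the relations.

Finally, $D$ is a bijection of $V_A$, and $\Delta_j'(v_j)\in V_A$. Since $\Delta_j(v_j)$ vanishes at $-\infty$, it belongs to $V_A$, and so do its translates.
\end{proof}

\subsection{Excluding blocks with several members}\label{exclusion}

We need the converse of Abel's theorem, in the following form.

\begin{theorem}[{\cite[Theorem 4.1.1]{PP}}]\label{abel}
Let $k\ge2$ and $N\ge3$. Consider $N$ germs of smooth complex curves in $\P^k$ which meet a hyperplane $H_0$ transversally at distinct points. Let $\pi_j(H)$ be the intersection of the $j$th germ with a nearby hyperplane $H$. Let $\omega_j$ be a holomorphic one-form on that germ, not identically zero. If $\sum_j\pi_j^*\omega_j=0$ near $H_0$, then the germs lie on an algebraic curve of degree $N$, and the $\omega_j$ are restrictions of one rational one-form on that curve.
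\end{theorem}

\begin{proposition}\label{rigidity}
Every block has size one. Consequently, if \eqref{surplus} and \eqref{openidentity} hold with analytic utilities and $m\le n$, then $m=n$ and, after relabeling, $\Gamma_i(u_i)=\Delta_i(v_i(u))$ for all $i$ and all $u\in O$.
\end{proposition}

\begin{proof}
The second assertion follows from the first by \eqref{blockidentity}, and extends from the box to the original set $O$ by analyticity. Suppose then that $(A,B)$ is a block of size $k\ge2$, and put $V=V_A$.

List the functions $\varphi_i$, $i\in A$, and $-\psi_j$, $j\in B$, as $f_1,\dots,f_{2k}$. None of them has a real zero. With $F_j(w)=f_j(\cdot+w)$, equation \eqref{blockidentity} takes the form
\begin{equation}\label{trace}
\sum_{j=1}^{2k}F_j(w_j)=0 .
\end{equation}

\textbf{1. The curves are algebraic.} Let $H(u)$ be the hyperplane of $V$ spanned by the $\Gamma_i(u_i)$, $i\in A$. Its image under $D$ is the space $\Tc(u)$ of the block. So it contains every $F_j(w_j)$ and, by Lemma \ref{independent} and \eqref{support}, no $F_j'(w_j)$. Thus the $2k$ projective curves $[F_j]$ meet it transversally.

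The intersection points are distinct. Indeed, the $\Gamma_i$ are independent, and so are the $\Delta_j$. If $\Gamma_i$ and $\Delta_j$ were proportional, then $P_{ji}$ and $Q_{ij}$ would be the only nonzero entries of their columns. By \eqref{support}, the pair $i,j$ would form a block of size one.

Fix $u^0$. A real hyperplane near $H(u^0)$ meets each curve $\Gamma_i$ at a parameter $u_i$ near $u_i^0$, and is therefore equal to $H(u)$. So \eqref{trace} holds for the intersections with all nearby real hyperplanes. By analytic continuation it holds for complex ones too.

Apply Theorem \ref{abel} with $\omega_j=d\ell(F_j)$, where $\ell\in V^*$ makes none of these forms zero. We obtain a curve $C$ of degree $2k$. The Zariski closure of the germs already has degree at least $2k$, so it equals $C$. In particular $C$ does not depend on $\ell$. By B\'ezout's theorem, a hyperplane near $H(u^0)$ meets $C$ only at the $2k$ points $[F_j(w_j)]$, and these are smooth points of $C$.

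The operator $D$ induces an algebraic vector field on projective space. It equals $d/dw$ on each germ, and so is tangent to $C$. Contracting the rational form with it shows that the functions $\ell(DF_j)$ are restrictions of one rational function on $C$. The admissible $\ell$ span $V^*$, and $D$ is invertible. Hence there is a rational map $\Phi$ from $C$ to $V\otimes\C$ with
\begin{equation}\label{lift}
\Phi([F_j(w)])=F_j(w),\qquad j=1,\dots,2k .
\end{equation}

\textbf{2. The components are monomial curves.} By \eqref{lift}, every function in the complex span of the translates of $f_j$ is a rational function on the component of $C$ containing the $j$th germ. Any two rational functions on that component are algebraically dependent. Since $w$ and $e^{\lambda w}$ are algebraically independent for $\lambda\ne0$, the function $f_j$ has no multiple exponent. Likewise, any two of its exponents have a rational ratio. Applied to $\lambda$ and $\bar\lambda$, which have positive real part, this shows that $\lambda$ is real. So $V$ has a basis $e_\lambda(s)=e^{\lambda s}$, $\lambda\in\Lambda$, with $\Lambda\subset(0,\infty)$.

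For each irreducible component $C_b$ choose one germ on it, and write its function as $\sum_\lambda\kappa_{b\lambda}e_\lambda$. Let $a_b>0$ generate the additive group spanned by the exponents with $\kappa_{b\lambda}\ne0$. Put
\[
g_b(X)=\sum_\lambda\kappa_{b\lambda}X^{\lambda/a_b}e_\lambda .
\]
The integers $\lambda/a_b$ that occur have greatest common divisor one, so $g_b$ is injective. By \eqref{lift}, $\Phi([g_b(X)])=g_b(X)$ as rational functions of $X$. Hence $X\mapsto[g_b(X)]$ is generically injective, which means that
\begin{equation}\label{gcd}
\text{the differences of the exponents of }g_b\text{ have greatest common divisor one.}
\end{equation}
In turn, \eqref{gcd} makes $X\mapsto[g_b(X)]$ injective on $\C\setminus\{0\}$.

By \eqref{lift} again, every germ on $C_b$ has the form
\begin{equation}\label{germs}
F_j(w)=g_b(z_je^{a_bw}),\qquad z_j\ne0 .
\end{equation}
The constant $z_j$ is real, because $F_j$ is real and $g_b$ is injective with real coefficients. Let $\xi\in V^*$ define a hyperplane near $H(u^0)$. By Step 1, the real numbers $X_j=z_je^{a_bw_j}$, for the germs on $C_b$, are exactly the nonzero complex roots of the polynomial $\xi(g_b(X))$. These roots are simple. Write $\Sigma_q(b)$ for the sum of their $q$th powers.

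\textbf{3. An identity for the coefficients.} Let
\[
L=\max\Lambda,\qquad \Bc=\{b:\kappa_{bL}\ne0\},\qquad E=\{L-\lambda:\lambda\in\Lambda,\ \lambda<L\}.
\]
For $b\in\Bc$ and $\mu\in E$ put $d_{b\mu}=\kappa_{b,L-\mu}/\kappa_{bL}$. Then $L/a_b$ is an integer, and $d_{b\mu}=0$ unless $\mu/a_b$ is an integer. Restrict to hyperplanes with $\xi(e_L)\neq0$, normalize $\xi(e_L)=1$, and put $\eta_\mu=\xi(e_{L-\mu})$. The vector $\eta$ ranges over an open subset of $\R^E$. Coefficients with an index outside $\Lambda$ or $E$ are taken to be zero.

For $b\in\Bc$ and an indeterminate $\tau$, Step 2 gives
\[
\prod_{j\text{ on }C_b}(1-X_j\tau)=1+\sum_{\mu\in E}d_{b\mu}\eta_\mu\tau^{\mu/a_b}.
\]
Taking logarithms,
\begin{equation}\label{newton}
\Sigma_q(b)=q\sum_{l\ge1}\frac{(-1)^l}{l}\sum_{\mu_1+\dots+\mu_l=qa_b}\ \prod_{i=1}^ld_{b\mu_i}\eta_{\mu_i}.
\end{equation}
The coefficient of $e_L$ in \eqref{trace} gives $\sum_{b\in\Bc}\kappa_{bL}\Sigma_{L/a_b}(b)=0$. This is a polynomial identity in $\eta$. Comparing coefficients, and writing $\epsilon_b=\kappa_{bL}/a_b\ne0$, we obtain
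\begin{equation}\label{star}
\sum_{b\in\Bc}\epsilon_b\,d_{b\mu_1}\cdots d_{b\mu_l}=0\qquad\text{whenever }\mu_i>0\text{ and }\mu_1+\dots+\mu_l=L .
\end{equation}

\textbf{4. The smallest scale.} Let $a=\min_{b\in\Bc}a_b$, $\Bc_0=\{b\in\Bc:a_b=a\}$ and $N=L/a$. We have $d_{ba}=0$ for $b\in\Bc\setminus\Bc_0$, and $\Sigma_1(b)=-d_{ba}\eta_a$ for $b\in\Bc_0$.

Suppose $\alpha\in\R^{\Bc_0}$ satisfies $\sum_b\alpha_bd_{ba}=0$. Then $\sum_b\alpha_b\Sigma_1(b)=0$. This is an abelian relation, whose term for a germ on $C_b$, $b\in\Bc_0$, is $\alpha_bz_je^{aw}$. By Lemma \ref{rank}, these terms equal $\ell(F_j(w))$ up to constants, for a single $\ell\in V^*$. Comparing the coefficients of $e^{aw}$ by means of \eqref{germs}, we conclude that
\begin{equation}\label{line}
\sum_{b\in\Bc_0}\alpha_bd_{ba}=0\quad\Longrightarrow\quad\alpha\text{ is a multiple of }(\kappa_{ba})_{b\in\Bc_0}.
\end{equation}
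In particular $\Bc_0$ has at most two elements.

\emph{Case 1: $\Bc_0=\{b,b'\}$.} By \eqref{line}, the numbers $d=d_{ba}$ and $d'=d_{b'a}$ are not both zero. Identity \eqref{star} with $N$ copies of $a$ gives $\epsilon_bd^N+\epsilon_{b'}d'^N=0$, so both are nonzero. For $1\le i<N$, apply \eqref{star} to $ia$ together with $N-i$ copies of $a$. This gives
\[
\epsilon_b\,d_{b,ia}\,d^{N-i}+\epsilon_{b'}\,d_{b',ia}\,d'^{N-i}=0,
\qquad\text{hence}\qquad \frac{d_{b,ia}}{d^{\,i}}=\frac{d_{b',ia}}{d'^{\,i}} .
\]
Therefore $[g_b(dX)]=[g_{b'}(d'X)]$ for all $X\ne0$. The components $C_b$ and $C_{b'}$ are equal, a contradiction.

\emph{Case 2: $\Bc_0=\{b\}$.} Identity \eqref{star} with $N$ copies of $a$ gives $d_{ba}=0$. Then \eqref{line} gives $\kappa_{ba}\ne0$. Also $\Sigma_1(b)=0$, so the constants $z_j$ of the germs on $C_b$ take both signs.

Consider the real polynomial $R(X)=\sum_\lambda\kappa_{b\lambda}X^{\lambda/a}$, of degree $N$. By \eqref{germs}, $f_j(w)=R(z_je^{aw})$, and $f_j$ has no real zero. So the only real zero of $R$ is its simple zero at the origin. Hence $N$ is odd.

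It follows that no $b'\in\Bc$ has $a_{b'}=2a$. Since $a_{b'}>a$ for $b'\ne b$, we get $d_{b',2a}=0$ for all $b'\in\Bc\setminus\{b\}$. On the other hand the $X_j$ are real and nonzero, so \eqref{newton} gives
\[
0<\Sigma_2(b)=-2\,d_{b,2a}\,\eta_{2a}.
\]
Thus $d_{b,2a}\ne0$. By \eqref{gcd} there is an odd $i<N$ with $d_{b,ia}\ne0$. Apply \eqref{star} to $ia$ together with $(N-i)/2\ge1$ copies of $2a$. The term of $b$ is nonzero and all other terms vanish, a contradiction.
\end{proof}

\subsection{Identification of the sharing rule}\label{rule}

The next lemma will handle the periods during which the relative weight of a couple stands still.

\begin{lemma}\label{twoterms}
Suppose that the function $\psi_1(\cdot+a_1(t))+\psi_2(\cdot+a_2(t))$ does not depend on $t$, for a continuous, nonconstant path $(a_1,a_2)$. Then $\psi_1$ and $\psi_2$ are multiples of the same exponential.
\end{lemma}

\begin{proof}
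Evaluation at zero shows that $a_2=h(a_1)$, with $h$ smooth and $h'<0$. So $a_1$ covers an interval. Differentiating in $a_1$ gives $\psi_1'(s+a_1)=-h'(a_1)\,\psi_2'(s+h(a_1))$. Hence
\[
(\log\psi_1')'(s)=(\log\psi_2')'(s+h(a_1)-a_1)\qquad\text{for all }s.
\]
The shift $h(a_1)-a_1$ covers an interval, so both sides equal one constant. The claim follows because $\psi_1$ and $\psi_2$ vanish at $-\infty$.
\end{proof}

\begin{theorem}\label{main}
Consider an analytic household with $n\ge2$ members.
\begin{enumerate}
\item[(i)] Suppose that \eqref{surplus} holds and that the weights are rich on $[0,T]$. Then every equivalent analytic household has at least $n$ members. If it has exactly $n$, it has the same utilities, up to order and positive affine transformations. If moreover $n=2$, or the weights are rich on every subinterval, the two households coincide at every date.
\item[(ii)] Suppose that \eqref{surplus} fails and that the weights are rich on every subinterval. Then every interval contains a subinterval on which there is an equivalent analytic household with $n$ members, whose unordered list of individual consumptions is different at some date. For $n=2$ such a household exists on the whole of $[0,T]$, whatever the weights.
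\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} We prove (i). Take an equivalent analytic household with $m\le n$. Let $Z\subset\R^{n+m}$ be the set of $(u,v)$ with $\sum\Gamma_i(u_i)=\sum\Delta_j(v_j)$. It is the zero set of the analytic function
\[
(u,v)\longmapsto\int_0^1\Big(\sum_i\varphi_i(s+u_i)-\sum_j\psi_j(s+v_j)\Big)^2ds .
\]
A real-analytic set is a countable union of connected analytic manifolds \cite{BM}. Decomposing in the same way the subsets where the rank of the projection $(u,v)\mapsto u$ drops, and repeating, we may assume that this projection has constant rank on each manifold. Those of rank less than $n$ project into countably many analytic submanifolds of codimension one.

By \eqref{pathidentity}, $Z$ contains all the points $(u(t)+s\one,v(t)+s\one)$. If the weights are rich on $J$, one such point with $t\in J$ lies on a manifold of rank $n$. The projection has a local analytic section through that point, and this section satisfies \eqref{openidentity}. By Proposition \ref{rigidity}, $m=n$ and the households coincide at $t$.

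Taking $J=[0,T]$ identifies the size and the utilities. If the weights are rich on every subinterval, the dates of coincidence are dense and closed, so they fill $[0,T]$.

\textbf{2.} Let $n=2$, and let $K$ be the set of dates in no neighborhood of which $u_1-u_2$ is constant. This set is closed and nonempty. By Step 1 the households coincide on $K$. On a component of its complement, \eqref{pathidentity} shows that
\[
\psi_1(\cdot+v_1-u_1)+\psi_2(\cdot+v_2-u_1)
\]
does not depend on the date. The $\psi_j$ are translates of the $\varphi_i$, so by \eqref{surplus} they are not exponentials. By Lemma \ref{twoterms}, $v_1-u_1$ and $v_2-u_1$ are constant on the component. Coincidence therefore extends to it from an endpoint in $K$. This completes (i).

\textbf{3.} We prove (ii). Let $A$ be a minimal set violating \eqref{surplus}. Suppose first that $A=\{i\}$, and normalize $\varphi_i(w)=e^{\lambda w}$. Choose $l\ne i$ and set
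\begin{equation}\label{transfer}
\psi_l=\varphi_l+\varepsilon\varphi_i,\quad v_l=u_l,\qquad
\psi_i=\varphi_i,\quad v_i=\lambda^{-1}\log\big(e^{\lambda u_i}-\varepsilon e^{\lambda u_l}\big),
\end{equation}
leaving the other members unchanged. For small $\varepsilon>0$, Lemma \ref{chain}(a) shows that this is a household on $[0,T]$. It moves the amount $\varepsilon e^{\lambda u_l}$ from member $i$ to member $l$, so it is equivalent. At a given date the unordered list is unchanged for at most one $\varepsilon>0$.

\textbf{4.} Suppose next that $|A|=k\ge2$. By minimality $\dim V_A=k$, and by Rado's theorem the $\Gamma_i'(u_i)$, $i\in A$, form a basis of $V_A$ for some $u$. The set where they do not is a proper analytic subset of $\R^n$, invariant under translation along $\one$. By richness, any interval contains a date $t_0$ with $u(t_0)$ outside this set.

Fix $l\in A$, put $\psi_l=(1+\varepsilon)\varphi_l$, and keep the other utilities. For small $\varepsilon$, the implicit function theorem solves $\sum_A\Delta_i(v_i)=\sum_A\Gamma_i(u_i)$ for $u$ near $u(t_0)$. Put $v_i=u_i$ outside $A$. Local uniqueness gives $v(u+s\one)=v(u)+s\one$. By Lemma \ref{chain}(a) we obtain an equivalent household near $t_0$.

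Suppose that the unordered lists of consumptions agree throughout that subinterval. By Baire's theorem, $\tilde c^l=c^i$ on a smaller interval, for some $i$. By Lemma \ref{chain}(b), $(1+\varepsilon)\varphi_l$ is then a translate of $\varphi_i$. This happens for only countably many $\varepsilon$. Otherwise $\varphi_l'/\varphi_l$ would have uncountably many periods and so be constant, contradicting the minimality of $A$. Any other small $\varepsilon$ gives the required household.

\textbf{5.} For $n=2$, by Lemma \ref{couplecondition} and Step 3, it remains to treat \eqref{twopowers} on all of $[0,T]$. Take $\psi_1(w)=e^{\lambda w}$ and $\psi_2(w)=e^{\mu w}$, with
\[
\tilde c^1=\alpha_1e^{\lambda u_1}+\alpha_2e^{\lambda u_2},\qquad
\tilde c^2=\alpha_1'e^{\mu u_1}+\alpha_2'e^{\mu u_2}.
\]
By Lemma \ref{chain}(a) this is an equivalent couple. The lists differ at some date by the argument of Step 4, since $\psi_1$ is not a translate of either $\varphi_i$.
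\end{proof}

In the model of \cite{MNP}, the theorem also recovers the division of the initial wealth, although that division depends on paths which never occur.

\begin{corollary}\label{initial}
Let two analytic couples solve \eqref{problem} in the same complete market, with deterministic discount rates. Suppose that the first satisfies \eqref{surplus}, that its two utilities are not affine transformations of each other, and that $\beta^1\neq\beta^2$ on a set of positive measure. If the total consumptions agree along one path, then, up to order, the couples have the same consumption processes and the same shares $x_1,x_2$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i), the couples coincide at every date on that path. The matching of members does not depend on the date, because the two preferences differ. By \eqref{complete}, passing to another path adds one and the same function of time to $u_1,u_2,v_1,v_2$. So the couples coincide on every path, and \eqref{complete} gives the shares.
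\end{proof}

\subsection{Comparison with a single agent}

We can now answer the question raised in \cite{MNP} without fixing a functional form. The answer is a pathwise counterpart of the classical conditions for aggregation; see \cite{GZ,M07}.

\begin{proposition}
An analytic couple is equivalent to an analytic single agent if and only if its relative weight is constant, or both members have CRRA utility with the same risk aversion.
\end{proposition}

\begin{proof}
Equivalence gives $\varphi_1(\cdot+u_1-v_1)+\varphi_2(\cdot+u_2-v_1)=\psi_1$ by \eqref{pathidentity}. If $u_1-u_2$ is not constant, Lemma \ref{twoterms} applies. Conversely, if $u_2-u_1$ is a constant $a$, take $\psi_1=\varphi_1+\varphi_2(\cdot+a)$ and $v_1=u_1$. If both $\varphi_i$ are multiples of $e^{\lambda w}$, then $\lambda^{-1}\log(c^1+c^2)$ is an Euler path by Lemma \ref{chain}(a).
\end{proof}

\subsection{Smooth utilities}

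Analyticity lets the limit of $\varphi_i$ at $-\infty$ bear on the consumption levels actually visited. Without it an additive constant must remain undetermined. Indeed, for small $\kappa$ one can replace $\varphi_1,\varphi_2$ by $\varphi_1+\kappa,\varphi_2-\kappa$ on the visited ranges, and extend them smoothly. We show that, for a nondegenerate couple, no other ambiguity in individual consumption arises.

Call a member \emph{nondegenerate} if at no point does the Taylor series of $\varphi_i$ satisfy a nontrivial homogeneous linear differential equation with constant coefficients.

\begin{theorem}\label{smooth}
Consider a household of $n\ge2$ nondegenerate members, in which no difference $u_i-u_l$, $i\ne l$, is constant on an interval. Take any equivalent household, with $m$ members. Neither is assumed analytic. Then $m\ge n$.

If $m=n$, every interval contains a subinterval on which, after relabeling, each $v_i-u_i$ is constant. If $m=n=2$ and the risk tolerances $-U_i'(c^i_t)/U_i''(c^i_t)$ of the two members differ at every date, then, after relabeling, $v_i-u_i$ and $\tilde c^i-c^i$ are constant on $[0,T]$.
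\end{theorem}

\begin{proof}
\textbf{1.} Shrink the given interval until each difference of two of the $n+m$ paths is either constant, or constant on no subinterval. Group together paths whose difference is constant, and choose representatives $w_1,\dots,w_N$. Each group contains at most one $u_i$. Equivalence reads
\[
G(w):=\sum_{l=1}^Nf_l(w_l)=0,
\]
where $f_l$ is the sum of the appropriate translates of the functions $\varphi_i$ and $-\psi_j$ in group $l$.

Among smooth submanifolds of $\R^N$ that contain $w(J)$ for some subinterval $J$, choose one, $\Mc$, of least dimension. We may assume it has a single chart. If a smooth function on $\Mc$ vanishes on $w(J)$, so does its differential. Otherwise its zero set would locally be a smaller such manifold. By iteration, the function vanishes to infinite order on $w(J)$. By Lemma \ref{chain}(b), this applies to the restriction of every $\partial^qG$.

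\textbf{2.} Along any subinterval, $w_l-w_{l'}$ takes an interval of values when $l\neq l'$. By Sard's theorem we may therefore shrink $J$ so that the differentials of all these functions on $\Mc$ are nonzero along $w(J)$. For $t\in J$, choose a smooth curve $\gamma$ in $\Mc$ with $\gamma(0)=w(t)$ and with the numbers $a_l=\gamma_l'(0)$ distinct. By Step 1, the Taylor series $g_l$ of the $f_l$ at $w_l(t)$ satisfy
\begin{equation}\label{formal}
\sum_lg_l\big(s+\gamma_l(\tau)-\gamma_l(0)\big)=0\qquad\text{in }\R[[s,\tau]].
\end{equation}

The formal solutions $(g_l)$ of \eqref{formal} form a finite-dimensional space. Indeed, if the lowest order occurring in a nonzero solution is $q$, its coefficients of that order satisfy $\sum_l\alpha_l(s+a_l\tau)^q=0$. By Vandermonde's determinant, $q<N-1$. The space is also stable under differentiation. So each $g_l$ satisfies a nontrivial equation with constant coefficients.

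By nondegeneracy, no group consists of a path $u_i$ alone. Hence $m\ge n$, and if $m=n$ each group is a pair $\{u_i,v_j\}$.

\textbf{3.} Let $m=n=2$. The linear terms of \eqref{formal} give $f_1'=f_2'=0$ along $w(J)$. An Euler path is constant on no interval, so each $f_l$ is constant on the interval $w_l(J)$. Thus, on a dense set of dates, for one of the two labelings,
\begin{equation}\label{jets}
\psi_i^{(q)}(v_i)=\varphi_i^{(q)}(u_i),\qquad q\ge1,\quad i=1,2 .
\end{equation}
Each labeling defines a closed set of dates. These two sets cover $[0,T]$. They are disjoint, because $\varphi_i'(u_i)$ is the risk tolerance of member $i$. So one labeling works on all of $[0,T]$.

At any date, nondegeneracy provides $q\ge1$ with $\varphi_i^{(q+1)}(u_i)\ne0$. Near that date \eqref{jets} gives $v_i=h(u_i)$, where $h=(\psi_i^{(q)})^{-1}\circ\varphi_i^{(q)}$. By \eqref{jets} with $q+1$, we have $h'=1$ at the visited points. Hence $v_i-u_i$ is locally constant, and so constant. Then \eqref{jets} with $q=1$ shows that $\psi_i(v_i)-\varphi_i(u_i)$ is constant.
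\end{proof}

\section{Application}\label{application}

\subsection{Power utilities and a mean-reverting price of risk}

Following Wachter \cite{W}, the example of \cite{MNP} has one stock with constant volatility $\sigma$ and a price of risk satisfying
\[
d\theta_t=-\lambda_\theta(\theta_t-\bar\theta)\,dt-\sigma_\theta\,dW_t .
\]
The premium $p=\sigma\theta$ is almost surely nonzero at almost every date, so our results apply. The members have constant discount rates $\rho_i$ and utilities $U_i(c)=c^{\gamma_i}/\gamma_i$. Thus $I_i(y)=y^{-\lambda_i}$ with $\lambda_i=1/(1-\gamma_i)$.

This couple violates \eqref{surplus}, and the alternative \eqref{transfer} can be realized inside the model \eqref{problem}. Put $h(t)=\varepsilon e^{\lambda_2(\rho_2-\rho_1)t}$, with $\varepsilon>0$ so small that $h<1$ on $[0,T]$. Define
\[
\tilde I_1=I_1+\varepsilon I_2,\quad\tilde\beta^1=\rho_1,\qquad
\tilde I_2=(1-\varepsilon)I_2,\quad\tilde\beta^2(t)=\rho_2+(\rho_2-\rho_1)\frac{h(t)}{1-h(t)} .
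\]
For every multiplier $y$, formula \eqref{complete} gives $\tilde c^1=c^1+hc^2$ and $\tilde c^2=(1-h)c^2$. With the same terminal criterion, the two couples therefore have the same total consumption, wealth and portfolio, on every path and for every initial endowment. Yet $\tilde x_1>x_1$.

The alternative needs a time-varying discount rate. When all rates are known to be constant and distinct, the standard argument for ridge functions \cite{Pinkus} restores identification, with no surplus condition and no bound on the size.

\begin{proposition}\label{constant}
Let two analytic households solve \eqref{problem} in the same complete market. Suppose that within each household the members' discount rates are constant and distinct. If the total consumptions agree along one path, the households have the same size and the same members' discount rates, and they coincide at every date.
\end{proposition}

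\begin{proof}
Absorb the multipliers into the utilities. A member with rate $\rho$ then has the path $-\log\zeta_t-\rho t$. For each of the $N$ rates that occur, let $f_\rho$ be the difference between the corresponding functions $\varphi$ and $\psi$, an absent one being zero. By \eqref{pathidentity}, $\sum_\rho f_\rho(s-\rho t)=0$ for all $s\in\R$ and $t\in[0,T]$. The derivatives of total order $N-1$ give
\[
\sum_\rho\rho^qf_\rho^{(N-1)}(s-\rho t)=0,\qquad 0\le q<N .
\]
By Vandermonde's determinant each $f_\rho$ is a polynomial. It vanishes at $-\infty$, so it is zero.
\end{proof}

\subsection{Mixtures of powers}

When each $I_i$ is a finite positive combination of powers, $\dim V_A$ is the number of distinct powers used by the members of $A$. The surplus condition then says that any $k$ members use at least $k+1$ powers between them.

For example, take
\[
I_1(y)=y^{-1/2}+y^{-1/3},\qquad I_2(y)=y^{-1/3}+y^{-1/4}.
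\]
This couple is identified among all analytic couples as soon as its relative weight moves. Now add a third member, and suppose that the weights are rich on every interval. With $I_3(y)=y^{-1/2}+y^{-1/5}$, the household is identified among analytic households of at most three members. With $I_3(y)=y^{-1/2}+y^{-1/4}$, each of its three pairs would be identified as a couple. The household itself, however, uses only three powers, and by Theorem \ref{main}(ii) there are time windows on which its sharing rule cannot be recovered.

\end{document}
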